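# Euclidean mirrors of dynamic multiplex networks that are too sparse to embed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic multiplex networks are often summarised by a Euclidean mirror, built from the displacements of latent positions between time points or layers. The mirror is normally computed from a node embedding, but real networks can be too sparse for any embedding to be accurate. We determine how well the eigenvalues of the displacement matrices, which give the mirror distances, can be estimated in the directed dynamic multiplex random dot product graph. We assume a fixed dimension, independent nodes, bounded nondegenerate positions, and comparable numbers of layers and time points.

Let $\lambda$ be the degree scale of the doubly unfolded graph, and let $\eta$ be the signal that the best embedding captures in its worst direction. For latent distributions with bounded densities and comparable edge probabilities, the minimax error over all dependence patterns across times and layers has order $\min[1,1/\{\sqrt n\min(\lambda,1)\eta\}]$, up to a constant factor in the number of nodes at which $\eta$ is evaluated. For fixed distributions with bounded densities, the threshold for consistency is $n^{1-1/(2r)}$ edges per time point, where $r\in\{1,2,\dots,\infty\}$ is an explicit index, and it is attained in polynomial time. Generically $r=1$ when the numbers of layers and time points are at least the dimension. Finally, at bounded degree and under a rank condition that admits blockmodels, root-$n$ estimation has exactly the same threshold as weak embedding of every latent direction.

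## 1 Introduction

Many networks record several types of connection among the same nodes over a period of time. A basic question about such data is when the network changed, and which types of connection behave alike. Baum et al. (2024) address it with the dynamic multiplex random dot product graph (DMPRDPG) and its doubly unfolded adjacency spectral embedding (DUASE). They compare the embeddings of different time points or layers, and turn the resulting distances into a Euclidean mirror (Athreya et al., 2025).

Their theory concerns individual nodes, and requires more than $n^{7/4}$ edges in each snapshot of an $n$-node network. Their financial news application is far sparser. It has 241,948 edges among 13,637 nodes, in 15 layers and 20 quarters. The doubly unfolded matrix therefore has about 1.2 edges per row and 0.9 per column. At such degrees a positive fraction of rows and columns are empty, and the corresponding positions cannot be recovered.

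In this work we ask whether the mirror can still be estimated. We show that it often can, and that the attainable accuracy is governed by the quality of the best embedding, however poor that embedding is.

### 1.1 Background on mirrors

A mirror represents each time point by a point in a low-dimensional space, so that distances reflect how far nodes have moved. It depends on the *joint* law of a node's positions at two times. For example, communities may exchange half their members while the distribution of each snapshot stays the same.

We therefore fix the marginal law of the positions in each layer and at each time, and take the worst case over the ways of coupling these marginals. This gives a separate optimal rate for each collection of marginals.

### 1.2 Notation

*Matrices.* We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\sigma_d$ for the $d$-th singular value. Row $x$ of $\mathbf M$, as a column vector, is $\mathbf M_x$. The orthogonal projection onto a subspace $\mathcal S$ is $\Pi_{\mathcal S}$. For a unit vector $u$ we put $\Pi_u=\mathbf I-uu^\top$.

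*Asymptotic notation.* Positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on the dimension, the constants in the assumptions, and any fixed tree size under discussion. The symbols $O_{\mathbb P}$ and $o_{\mathbb P}$ have their ordinary meaning, and hold uniformly over couplings.

### 1.3 Summary

Section 2 reviews related work. Section 3 defines the target and an estimator. Section 4 states the three main theorems, and Section 5 discusses their consequences. All proofs are in the supplementary material.

## 2 Background

Athreya et al. (2025) estimate mirror distances in dense graphs with error $n^{-1/2}\log n$, and Chen et al. (2024) use mirrors to locate changepoints. Ezoe and Hisano (2026) study the full displacement matrices in an unfolded model, and obtain the same rate for dense graphs. Baum et al. (2025) use DUASE to test for differences between layers, also in the dense case. All these arguments pass through a consistent node embedding.

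The closest work for sparse graphs is Bickel et al. (2011). They use tree counts to estimate blockmodel parameters at rate $n^{-1/2}$, when the degree is bounded below and a linear independence condition holds. Our index refines that type of condition, and gives matching upper and lower rates when the degree vanishes. Small subgraph counts are used for testing by Gao and Lafferty (2017). The branching process description of sparse graphs is due to Bollobás et al. (2007), and Bollobás and Riordan (2011) discuss what tree counts can distinguish.

For blockmodels with equal expected degrees, Mossel et al. (2015) and Mossel et al. (2024) relate detection and parameter estimation to weak recovery. We borrow from the latter the use of the overlap between two posterior samples. Our setting allows arbitrary degree heterogeneity, and some latent directions may be recoverable while others are not.

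Our estimator combines instrumental variables, in a form close to spectral learning (Hsu et al., 2012), with diagonal deletion (Lei and Lin, 2023). Kong and Valiant (2018) give a regression example in which a quadratic functional can be estimated well before the underlying vector.

## 3 Mirrors of dynamic multiplex random dot product graphs

### 3.1 Model

We use the model of Baum et al. (2024) with independent nodes.

**Definition 1 (DMPRDPG).** The nodes $i\in[n]$ have independent trajectories $Z_i=(\xi_i^1,\dots,\xi_i^K,\nu_i^1,\dots,\nu_i^T)\sim F$, with components in $\mathbb R^d$. Given these, independently,
$$\mathbf A^{k,t}_{i,j}\sim\mathrm{Bernoulli}(\rho\,\xi_i^{k\top}\nu_j^t),\qquad i\ne j,\ k\in[K],\ t\in[T].$$
The doubly unfolded matrix $\mathbf A$ has rows $(i,k)$ and columns $(j,t)$, with zeros where $i=j$.

We also view $\mathbf A$ as a bipartite graph. The matrices $\mathbf X$ and $\mathbf Y$ stack the $\xi_i^k$ and the $\nu_j^t$. Node sets used as subscripts, as in $\mathbf X_{\mathcal I}$ or $\mathbf A_{\mathcal I\mathcal J}$, denote restrictions. The dimension $d$ and the scale $\rho\in(0,1]$ are known.

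A *coupling* is any $F$ with the given $K+T$ marginals, and $F_0$ is the product coupling. Put
$$\boldsymbol\Delta_X=\frac1K\sum_k\mathbb E\,\xi^k\xi^{k\top},\qquad \boldsymbol\Delta_Y=\frac1T\sum_t\mathbb E\,\nu^t\nu^{t\top},\qquad \mathbf S_Y^{t,s}=\mathbb E(\nu^t-\nu^s)(\nu^t-\nu^s)^\top,$$
and define the displacement matrix $\mathbf S_X^{k,l}$ in the same way.

**Definition 2 (Mirror spectra).** Let $\mathbf G$ be the positive definite solution of $\mathbf G\boldsymbol\Delta_Y\mathbf G=\boldsymbol\Delta_X$. The vectors $\psi_Y^{t,s}$ and $\psi_X^{k,l}$ list the eigenvalues of $\mathbf G\mathbf S_Y^{t,s}$ and $\mathbf G^{-1}\mathbf S_X^{k,l}$ in decreasing order.

The spectra are unchanged by $(\xi,\nu)\mapsto(\mathbf W^{-\top}\xi,\mathbf W\nu)$ for invertible $\mathbf W$. The matrix $\mathbf G$ expresses the normalisation of DUASE, whose two factors have equal Gram matrices. Indeed, apply DUASE to $\rho\mathbf X\mathbf Y^\top$. The squared distance between times $t$ and $s$ used by Baum et al. (2024) is then $\rho\sqrt{K/T}$ times the first entry of $\psi_Y^{t,s}$, evaluated at the empirical law of the $Z_i$.

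Since labels are arbitrary, we measure the error of an estimator by
$$\ell=\|\hat\psi_Y^{1,2}-\psi_Y^{1,2}\|+\|\hat\psi_X^{1,2}-\psi_X^{1,2}\|.$$
The *minimax error* $\varepsilon^*(n)$ is the infimum of those $\varepsilon$ for which some estimator has $\mathbb P(\ell>\varepsilon)\le0.1$ under every coupling.

**Definition 3 (Strength).** A subspace $\mathcal S$ of vectors indexed by $\mathcal I\times[K]$ has strength
$$\eta(\mathcal S)=\min_{\|u\|=1}\frac{\|\Pi_{\mathcal S}\mathbf X_{\mathcal I}u\|^2}{|\mathcal I|K}.$$
The strength of a left embedding is that of its column space. Right embeddings are treated in the same way.

The *optimal strength* $\eta^*(N)$ is the supremum of those $\eta$ for which some $d$-dimensional left and right embeddings of the $N$-node network both have strength at least $\eta$, with probability at least $0.99$ under every coupling.

Strength is comparable to the uncentred $R^2$ from regressing the worst latent direction on the embedding. In $\varepsilon^*$ and $\eta^*$, procedures may use the marginals. When the number of nodes is varied, $\rho$, $K$, $T$ and the marginals are held fixed.

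### 3.2 Instrumented mirror estimation

A weak embedding of one set of nodes gives noisy but unbiased linear measurements of the positions of all the other nodes. The second moments of these measurements identify the mirror.

**Definition 4 (Instrumented estimator).** Let $\mathcal I,\mathcal J,\mathcal N$ be disjoint node sets. Let $\mathbf U$ be a left embedding of $\mathcal I$ and $\mathbf V$ a right embedding of $\mathcal J$, each with $d$ orthonormal columns. These *instruments* must use neither $\mathbf A_{\mathcal I\mathcal J}$ nor any edge incident to $\mathcal N$. For $j\in\mathcal N$, put
$$\hat\nu_j^t=\sum_x\mathbf A_{x,(j,t)}\mathbf U_x,\qquad \hat\xi_j^k=\sum_y\mathbf A_{(j,k),y}\mathbf V_y,\qquad \mathbf H=\rho\,\mathbf U^\top\mathbf A_{\mathcal I\mathcal J}\mathbf V,$$
and
$$\hat{\mathbf C}_Y^{t,s}=\frac1{|\mathcal N|}\sum_{j\in\mathcal N}\Big\{\hat\nu_j^t\hat\nu_j^{s\top}-1_{t=s}\sum_x\mathbf A_{x,(j,t)}\mathbf U_x\mathbf U_x^\top\Big\},$$
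$$\hat{\mathbf C}_X^{k,l}=\mathbf H^{-\top}\frac1{|\mathcal N|}\sum_{j\in\mathcal N}\Big\{\hat\xi_j^k\hat\xi_j^{l\top}-1_{k=l}\sum_y\mathbf A_{(j,k),y}\mathbf V_y\mathbf V_y^\top\Big\}\mathbf H^{-1}.$$
Substitute these matrices for $\mathbb E\,\nu^t\nu^{s\top}$ and $\mathbb E\,\xi^k\xi^{l\top}$ in Definition 2. Return zero if a step is undefined.

To construct instruments we count trees. A *labelled tree* is a finite rooted tree whose vertices are labelled by layers or times, with neighbours of opposite kinds.

The *count vector* of a tree with root label $k$ is supported on the rows $(i,k)$, $i\in\mathcal I$. Its entry at $(i,k)$ counts the injective maps from the tree to $\mathcal I$ that send the root to $i$ and every tree edge to an edge of $\mathbf A$. Trees with a time at the root give vectors indexed by columns.

**Definition 5 (Tree estimator of order $L$).** Take disjoint node sets $\mathcal I,\mathcal J,\mathcal R,\mathcal N$ of size $m=\lfloor n/4\rfloor$. Let $\mathcal S_X(\mathcal I)$ be spanned by:

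1. the count vectors of the layer-rooted trees with at most $L$ vertices;
2. the left *trimmed DUASE*, meaning the top $d$ left singular vectors of $\mathbf A_{\mathcal I\mathcal I}$ after zeroing the rows and columns whose sums exceed $2m(K+T)\rho$.

Define $\mathcal S_Y$ similarly. Apply Definition 4, with $\mathbf U$ the top $d$ left singular vectors of $\Pi_{\mathcal S_X(\mathcal I)}\mathbf A_{\mathcal I\mathcal R}\Pi_{\mathcal S_Y(\mathcal R)}$, and $\mathbf V$ the top $d$ right singular vectors of $\Pi_{\mathcal S_X(\mathcal R)}\mathbf A_{\mathcal R\mathcal J}\Pi_{\mathcal S_Y(\mathcal J)}$.

For fixed $L$, this estimator runs in polynomial time and uses no knowledge of the marginals.

### 3.3 Key assumptions and sparsity

Unless they are said to be fixed, $K$, $T$, $\rho$ and the marginals may depend on $n$. The constants $B$ and $\gamma>0$ do not.

**Assumption 1.** Positions have norm at most $B$. Inner products between points of a layer support and a time support lie in $[0,1]$. Also, $\boldsymbol\Delta_X,\boldsymbol\Delta_Y\succeq\gamma\mathbf I$.

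**Assumption 2.** $K,T\ge2$, $\ B^{-1}\le K/T\le B$, and $K+T\le e^{n/8}$.

The next two conditions are used only for lower bounds.

**Assumption 3.** For each $z\in\{\xi^1,\xi^2,\nu^1,\nu^2\}$ and each unit vector $u$, $\ \mathbb E\operatorname{Var}(u^\top z\mid\Pi_uz)\ge\gamma$.

**Assumption 4.** The inner products in Assumption 1 are at least $\gamma$.

Assumption 3 holds, for some $\gamma$, when these four marginals have bounded densities. We measure sparsity by
$$\lambda=n\rho\sqrt{KT},\qquad\bar\lambda=\min(\lambda,1).$$
The average degree of $\mathbf A$ has order $\lambda$, and the average number of edges per time point has order $n\lambda$.

Finally, give the vertices of a labelled tree $\tau$ with root $o$ independent positions $z_v$, drawn from the marginals of their labels. Put
$$\kappa_\tau=\prod_{vv'\in\tau}z_v^\top z_{v'},\qquad \mu(\tau)=\mathbb E[z_o\kappa_\tau]\in\mathbb R^d,$$
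where the product runs over the edges.

**Definition 6 (Observability index).** For each rooted tree shape with at most $l$ vertices, average $\mu(\tau)\mu(\tau)^\top$ over its labellings with a layer at the root. Let $\boldsymbol\Gamma_X^l$ be the sum of these averages, and define $\boldsymbol\Gamma_Y^l$ with a time at the root. The *index* is the least $l$ for which both matrices are nonsingular, or $\infty$ if there is none.

The name is borrowed from control theory. The index depends only on the marginals. It equals one exactly when the layer means and the time means each span $\mathbb R^d$.

## 4 Theoretical results

Our first result expresses the difficulty of mirror estimation in terms of the difficulty of embedding. It holds at every sparsity level, with constants that are uniform over the marginals.

**Theorem 1 (Square-root law).** *Under Assumptions 1–4, there are constants $c,C,n_0$ such that, for all $n\ge n_0$ and $\rho\in(0,1]$,*
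$$c\min\Big\{1,\frac1{\sqrt n\,\bar\lambda\,\eta^*(Cn)}\Big\}\ \le\ \varepsilon^*(n)\ \le\ C\min\Big\{1,\frac1{\sqrt n\,\bar\lambda\,\eta^*(\lfloor n/3\rfloor)}\Big\}.$$
*The upper bound needs only Assumptions 1 and 2.*

A consistent embedding must capture almost all of the latent signal. A consistent mirror needs only $\bar\lambda\eta^*\gg n^{-1/2}$. Conversely, up to a constant factor in the number of nodes, no method improves on using the best embedding as an instrument. The proof is in Appendix B.

The second result makes the rate explicit, and shows that it is attained efficiently.

**Theorem 2 (Rates and edge thresholds).** *Suppose Assumptions 1 and 2 hold, and fix integers $1\le r\le L$. There are constants $\lambda_0,\lambda_1>0$ for which the following hold.*

*(a) Let $\max(K,T)\le n^{1/(4L^2)}$. If $\boldsymbol\Gamma_X^r,\boldsymbol\Gamma_Y^r\succeq\gamma\mathbf I$ and $n\bar\lambda^{2r}\to\infty$, then the tree estimator of order $L$ satisfies*
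$$\ell=O_{\mathbb P}(n^{-1/2}\bar\lambda^{-r}).$$
*If $\lambda\ge\lambda_1$, it satisfies $\ell=O_{\mathbb P}(n^{-1/2})$ whatever the index.*

*(b) Let Assumption 3 hold and let $n$ be large. If the index is at least $r$, then*
$$\varepsilon^*(n)\ge c\min\{1,n^{-1/2}\bar\lambda^{-r}\}.$$
*If the index is infinite and $\lambda\le\lambda_0$, then $\varepsilon^*(n)\ge c$.*

For fixed marginals of index $r$, the condition on $\boldsymbol\Gamma^r$ holds automatically for some $\gamma$. Under Assumption 3, the two parts then give the following thresholds.

| Index | 1 | 2 | 3 | $r$ | $\infty$ |
|---|---|---|---|---|---|
| Edges per time point at the consistency threshold | $n^{1/2}$ | $n^{3/4}$ | $n^{5/6}$ | $n^{1-1/(2r)}$ | $n$ |

With a finite index, the rate is $n^{-1/2}$ at every constant degree. Consistency even extends to networks in which almost all rows and columns of $\mathbf A$ are empty. The proof is in Appendix C.

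The upper bounds cover every eigenvalue, and hence the distance of Baum et al. (2024). The lower bounds are proved for the sum of the eigenvalues. The bound in (b) with $r=1$ also holds for the largest eigenvalue alone.

With an infinite index, Theorems 1 and 2 locate the transition only up to a constant factor. The last result removes this factor for root-$n$ estimation. Let $\mathbf A^+$ be generated like $\mathbf A$, but with the entries $i=j$ also sampled. Define
$$\omega_n=\min_{\|u\|=1}\ \max_f\ \frac1{nT}\,\mathbb E_{F_0}\big|u^\top\mathbf Y^\top f(\mathbf A^+)\big|,$$
where $f$ ranges over maps into $[-1,1]^{nT}$. We say that *weak embedding is possible* if $\liminf\omega_n>0$. This is a property of an ordinary bipartite random graph, in which node identities play no role.

**Theorem 3 (Sharp threshold at bounded degree).** *Fix $K,T\ge2$ and marginals satisfying Assumption 1. Let $\lambda$ stay bounded away from $0$ and $\infty$.*

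*(a) If weak embedding is possible, then $\varepsilon^*(\lceil(1+\delta)n\rceil)=O(n^{-1/2})$ for every $\delta>0$.*

*(b) Suppose that $\mathbb E\,\nu^1\nu^{1\top}$ is nonsingular, and that $\operatorname{Cov}(\nu^1)$ and $\operatorname{Cov}(\nu^2)$ have the same range. If weak embedding is not possible, then $\limsup\sqrt n\,\varepsilon^*(n)=\infty$.*

*Under the rank condition in (b), the infimum of the constant values of $\lambda$ that allow root-$n$ estimation therefore equals the infimum of those that allow weak embedding.*

No density is required here, so blockmodels are included. The procedure behind (a) uses the marginals and is not efficient. The proof is in Appendix D.

## 5 Subsequent inference tasks

### 5.1 The effect of layers on the index

**Proposition 4.** *Let $J=\min(K,T)$.*

1. *If $d\le J+J^2+\dots+J^l$, then the index is at most $l$, unless the first two moments of the marginals lie in a proper algebraic set.*
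2. *The index is always at least $\log d/\log\{4\max(K,T)\}$.*
3. *For $d=2$, every index in $\{2,3,\dots,\infty\}$ occurs for marginals satisfying Assumptions 1, 3 and 4.*

The generic index thus has order $1+\log d/\log K$, so additional layers and time points can change the exponent in the number of edges required. Both applications in Baum et al. (2024) have $d\le\min(K,T)$, where the generic threshold is $\sqrt n$. The constants depend on how well the means span $\mathbb R^d$, which we have not assessed for those data.

### 5.2 Recovering the mirror

Proposition 5 below also bounds the root mean square error over all pairs of times, so Theorem 2(a) holds for that loss as well. Consider the doubly centred matrix of squared distances, divided by $T$. Suppose that its retained eigenvalues are bounded away from zero and from the remaining ones. The Davis–Kahan theorem then shows that classical multidimensional scaling recovers the mirror at the same rate, in root mean square and up to an orthogonal transformation. The same applies to the mirror of the layers.

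## 6 Conclusion and discussion

The mirror of a dynamic multiplex network can be estimated far beyond the range in which its nodes can be embedded. Its optimal accuracy is set by the strength of the best embedding, and for vanishing degree an explicit index gives the rate.

Several questions remain. Below the threshold of Theorem 3 we exclude root-$n$ estimation, but we exclude consistency only for $\lambda\le\lambda_0$, under Assumption 3. Sample splitting loses constant factors. We have also not treated undirected networks, unbalanced $K$ and $T$, or the ISOMAP step of the iso-mirror.

## References

Athreya, A., Lubberts, Z., Park, Y. and Priebe, C. E. (2025) Euclidean mirrors and dynamics in network time series. *Journal of the American Statistical Association*, **120**, 1025–1036.

Baum, M., Sanna Passino, F. and Gandy, A. (2024) Doubly unfolded adjacency spectral embedding of dynamic multiplex networks. arXiv:2410.09810.

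Baum, M., Sanna Passino, F. and Gandy, A. (2025) Statistical hypothesis testing for differences between layers in dynamic multiplex networks. arXiv:2512.03983.

Bickel, P. J., Chen, A. and Levina, E. (2011) The method of moments and degree distributions for network models. *Annals of Statistics*, **39**, 2280–2301.

Bollobás, B., Janson, S. and Riordan, O. (2007) The phase transition in inhomogeneous random graphs. *Random Structures & Algorithms*, **31**, 3–122.

Bollobás, B. and Riordan, O. (2011) Sparse graphs: metrics and random models. *Random Structures & Algorithms*, **39**, 1–38.

Chen, T., Lubberts, Z., Athreya, A., Park, Y. and Priebe, C. E. (2024) Euclidean mirrors and first-order changepoints in network time series. arXiv:2405.11111.

Ezoe, H. and Hisano, R. (2026) Multiscale Euclidean network trajectories: second-moment geometry, attribution, and change points. arXiv:2605.04589.

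Gao, C. and Lafferty, J. (2017) Testing network structure using relations between small subgraph probabilities. arXiv:1704.06742.

Hoeffding, W. (1951) A combinatorial central limit theorem. *Annals of Mathematical Statistics*, **22**, 558–566.

Hsu, D., Kakade, S. M. and Zhang, T. (2012) A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, **78**, 1460–1480.

Kong, W. and Valiant, G. (2018) Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems*, **31**.

Le, C. M., Levina, E. and Vershynin, R. (2017) Concentration and regularization of random graphs. *Random Structures & Algorithms*, **51**, 538–561.

Lei, J. and Lin, K. Z. (2023) Bias-adjusted spectral clustering in multi-layer stochastic block models. *Journal of the American Statistical Association*, **118**, 2433–2445.

Marton, K. (1986) A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, **32**, 445–446.

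Mossel, E., Neeman, J. and Sly, A. (2015) Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields*, **162**, 431–461.

Mossel, E., Sly, A. and Sohn, Y. (2024) Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. arXiv:2406.15957.

# SUPPLEMENTARY MATERIAL

Assumptions 1 and 2 hold throughout.

## A Intermediate results and proofs

We use two elementary facts. First, if the $d$ columns of $\tilde{\mathbf U}$ lie in $\mathcal S$, the Cauchy–Schwarz inequality gives
$$\|\Pi_{\mathcal S}\mathbf Xu\|^2\ge(u^\top\tilde{\mathbf U}^\top\mathbf Xu)^2/\|\tilde{\mathbf U}u\|^2.\tag{1}$$

Second, let $\mathbf M_0$ have rank $d$, let $\|\mathbf M-\mathbf M_0\|\le\sigma_d(\mathbf M_0)/4$, and let $\mathbf U$ hold the top $d$ left singular vectors of $\mathbf M$. The part of $\mathbf U$ orthogonal to the column space of $\mathbf M_0$ has norm at most $\|\mathbf M-\mathbf M_0\|/\sigma_d(\mathbf M)\le1/3$. Hence
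$$\|\mathbf U^\top z\|^2\ge\tfrac89\|z\|^2\quad\text{for all $z$ in the column space of }\mathbf M_0.\tag{2}$$

**Proposition 5 (Error with given instruments).** *Let each set in Definition 4 contain at least a fixed fraction of the nodes, on which the constants may depend. Let $0<\eta\le B^2$ and $\varepsilon=1/(\sqrt n\bar\lambda\eta)$. If $M\varepsilon\le c$, then under every coupling*
$$\mathbb P(\ell>M\varepsilon)\le\mathbb P[\min\{\eta(\mathbf U),\eta(\mathbf V)\}<\eta]+C/M^2.$$
*The same holds for the root mean square error over all pairs of times or of layers.*

*Proof.* Condition on the positions outside $\mathcal N$ and on the instruments, and suppose both strengths are at least $\eta$. Put $\mathbf a=\rho\mathbf U^\top\mathbf X_{\mathcal I}$, $\mathbf b=\rho\mathbf V^\top\mathbf Y_{\mathcal J}$ and $a_x=\mathbf a^{-1}\mathbf U_x$. Then
$$\rho\sum_xa_x\mathbf X_x^\top=\mathbf I,\qquad \rho\sum_x\|a_x\|^2\le\frac d{\rho|\mathcal I|K\eta}\le v:=\frac C{\lambda\eta}.$$
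The corresponding statements hold for $b_y=\mathbf b^{-1}\mathbf V_y$.

Fix $(j,t)$ with $j\in\mathcal N$. Write $\nu=\nu_j^t$ and $\mathbf A_{x,(j,t)}=p_x+e_x$, where $p_x=\rho\mathbf X_x^\top\nu$. With $\epsilon=\sum_xe_xa_x$,
$$\mathbf a^{-1}\hat\nu_j^t=\nu+\epsilon,\qquad\mathbb E(\epsilon\mid Z_j)=0,\qquad\mathbb E(\|\epsilon\|^2\mid Z_j)\le v.\tag{3}$$
Given $Z_j$, the errors at different times are independent. So for $t\ne s$, the $j$-th summand of $\mathbf a^{-1}\hat{\mathbf C}_Y^{t,s}\mathbf a^{-\top}$ is unbiased, with mean squared Frobenius norm at most $(B^2+v)^2$.

For $t=s$, the summand equals
$$\nu\nu^\top+\nu\epsilon^\top+\epsilon\nu^\top+\sum_{x\ne x'}e_xe_{x'}a_xa_{x'}^\top-\sum_x(p_x^2+2p_xe_x)a_xa_x^\top.$$
The fourth term is centred, with mean squared Frobenius norm at most $2v^2$. The fifth has Frobenius norm at most $2v$, and its mean has norm at most $\rho v\le C/(n\eta)$.

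The summands are independent over $j$. In both cases, therefore, $\mathbf a^{-1}\hat{\mathbf C}_Y^{t,s}\mathbf a^{-\top}$ estimates $\mathbb E\,\nu^t\nu^{s\top}$ with root mean square error at most
$$C(1+v)/\sqrt n+\rho v\le C\varepsilon.$$

Next write $\mathbf a^{-1}\mathbf H\mathbf b^{-\top}=\mathbf I+\mathbf E$. The matrix $\mathbf E$ is centred, and
$$\mathbb E\|\mathbf E\|_F^2\le\rho^3\sum_x\|a_x\|^2\sum_y\|b_y\|^2\le\rho v^2\le C\varepsilon^2.$$
Moreover,
$$\mathbf a^\top\hat{\mathbf C}_X^{k,l}\mathbf a=(\mathbf I+\mathbf E)^{-\top}\tilde{\mathbf C}^{k,l}(\mathbf I+\mathbf E)^{-1},$$
where $\tilde{\mathbf C}^{k,l}$ estimates $\mathbb E\,\xi^k\xi^{l\top}$ with root mean square error at most $C\varepsilon$, by the argument above. Minkowski's inequality extends these bounds to averages over layers or times.

The spectra are invariant under the change of coordinates by $\mathbf a$. The matrix
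$$\mathbf G=\boldsymbol\Delta_Y^{-1/2}(\boldsymbol\Delta_Y^{1/2}\boldsymbol\Delta_X\boldsymbol\Delta_Y^{1/2})^{1/2}\boldsymbol\Delta_Y^{-1/2}$$
and its powers $\mathbf G^{\pm1/2}$ are bounded Lipschitz functions of $(\boldsymbol\Delta_X,\boldsymbol\Delta_Y)$ when these have eigenvalues in $[\gamma/2,2B^2]$. Weyl's inequality, applied to $\mathbf G^{1/2}\mathbf S_Y\mathbf G^{1/2}$ and $\mathbf G^{-1/2}\mathbf S_X\mathbf G^{-1/2}$, and Markov's inequality give both claims. ∎

**Proposition 6 (Trimmed DUASE).** *If $m\rho\sqrt{KT}$ exceeds a constant, then both trimmed embeddings of an $m$-node network have strength at least $\gamma/3$, with probability at least $1-C/m$.*

*Proof.* We use the following theorem of Le et al. (2017). Consider an $N$-vertex graph with independent edges of probability at most $D/N$. With probability at least $1-1/N$, deleting the edges at any set of at most $10N/D$ vertices leaves an adjacency matrix within $C(\sqrt D+\sqrt{D'})$ of the original mean in spectral norm. Here $D'$ is the remaining maximum degree.

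Condition on the positions, and take $N=m(K+T)$ and $D=N\rho$. Each degree exceeds $2D$ with probability at most $e^{-D/3}$. Row degrees are independent, and so are column degrees. By Chebyshev's inequality, at most $10N/D$ vertices are trimmed, except with probability $C/N$.

The missing entries $i=j$ change the mean by at most $\rho\sqrt{KT}$ in norm. So the trimmed matrix is within $C\sqrt D+\rho\sqrt{KT}$ of $\rho\mathbf X\mathbf Y^\top$.

With probability $1-C/m$, both $\mathbf X^\top\mathbf X/(mK)$ and $\mathbf Y^\top\mathbf Y/(mT)$ are at least $\gamma\mathbf I/2$. Then $\sigma_d(\rho\mathbf X\mathbf Y^\top)\ge\gamma m\rho\sqrt{KT}/2$, and (2) applies. ∎

We now introduce the *branching tree*. Its root has a given label and a position drawn from that label's marginal. For each label of the opposite kind, a vertex at $z$ has children forming a Poisson process. The intensity is $2n\rho\,z^\top z'$ with respect to that label's marginal.

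Let $w(z)\le C\lambda$ be the mean number of children of a vertex at $z$. Let $\langle\cdot\rangle$ denote the conditional expectation of the positions given the labelled tree $\tau$. The Poisson probabilities give
$$\langle\phi\rangle=\mathbb E[\phi\,\kappa_\tau e^{-w_\tau}]\big/\mathbb E[\kappa_\tau e^{-w_\tau}],\qquad w_\tau=\sum_{v\in\tau}w(z_v),\tag{4}$$
where the positions on the right are independent. There are at most $4^e$ rooted shapes with $e$ edges, so counting expected copies gives
$$\mathbb P(\text{the tree has at least $e$ edges})\le(C\lambda)^e.\tag{5}$$
The constant $\lambda_0$ is chosen small enough that the geometric series below converge for $\lambda\le\lambda_0$.

Let $\boldsymbol\Sigma_X=\mathbb E\langle z_o\rangle\langle z_o\rangle^\top$, where the root label is a uniform layer. Define $\boldsymbol\Sigma_Y$ similarly, and let $\eta_0$ be the smallest eigenvalue of the two matrices.

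**Proposition 7 (Posterior mean embedding).** *If $\lambda\le\lambda_0$ and $\eta_0\ge C/\sqrt n$, then $\eta^*(2n)\ge\eta_0/6$.*

*Proof.* Under any coupling, explore the components of two independent uniform rows of the $2n$-node network, one vertex at a time. The two rows belong to different nodes except with probability $1/(2n)$.

Suppose $s\le n$ vertices have been found, all belonging to distinct nodes. The unused nodes are conditionally independent. Each has a law with density $1+O(s/n)$ relative to $F$, because a node is adjacent to a given vertex with probability at most $\rho\max(K,T)\le C\lambda/n$.

A given unused node is adjacent to the current vertex in two roles with probability $O(n^{-2})$. A new edge to a used node has probability $O(s/n)$. By Poisson approximation for independent rare points, the labels and positions of the new neighbours are within $Cs/n$ in total variation of the offspring law of the branching tree.

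By (5), the tree size has a bounded second moment. So the exploration can be coupled with two independent branching trees, except with probability $C/n$. The average over rows of any bounded function of the rooted component and the root position is therefore within $C/\sqrt n$, in root mean square, of its mean for the branching tree.

Let $\tilde{\mathbf U}_x$ be $\langle z_o\rangle$ evaluated at the component of row $x$, or zero where this is undefined. For the branching tree, $\mathbb E\langle z_o\rangle z_o^\top=\boldsymbol\Sigma_X$. Hence both $\tilde{\mathbf U}^\top\mathbf X/(2nK)$ and $\tilde{\mathbf U}^\top\tilde{\mathbf U}/(2nK)$ are within $\eta_0/2$ of $\boldsymbol\Sigma_X$, except with probability $C/(n\eta_0^2)$. By (1), the strength is then at least $\eta_0/6$. The right embedding is treated in the same way. ∎

For the lower bounds, let Assumption 3 hold and fix a unit vector $u$. For $t=1,2$ and $|\theta|\le1$, define
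$$g_t=\frac{u^\top\nu^t-\mathbb E(u^\top\nu^t\mid\Pi_u\nu^t)}{2B},\qquad dF_\theta=(1+\theta g_1g_2)\,dF_0.$$
Since $|g_t|\le1$ and $\mathbb Eg_t=0$, each $F_\theta$ is a coupling.

We have $\mathbb E[g_t\nu^t]=s_tu$ with $s_t\ge\gamma/(2B)$. Passing from $F_0$ to $F_\theta$ therefore leaves $\mathbf G$ unchanged and subtracts $2\theta s_1s_2uu^\top$ from $\mathbf S_Y^{1,2}$. The sum of the entries of $\psi_Y^{1,2}$ changes by at least $c|\theta|$. Writing $P_\theta$ for the law of $\mathbf A$, the two-point method gives
$$\mathrm{TV}(P_0,P_\theta)\le\tfrac12\quad\Longrightarrow\quad\varepsilon^*(n)\ge c|\theta|.\tag{6}$$
Since $\chi^2(F_\theta^{\otimes n}\|F_0^{\otimes n})\le(1+\theta^2)^n-1$, this already yields
$$\varepsilon^*(n)\ge c/\sqrt n\quad\text{for every }\rho.\tag{7}$$

To improve on (7), join the columns $(j,1)$ and $(j,2)$ into a *double unit*. Regard every other row or column as a single unit. There are $K+T-1$ classes of units, and under $F_\theta$ the units have independent positions.

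In the *enlarged graph*, each class has an independent $\mathrm{Poisson}(2n)$ number of units. Each row and each column are joined by a $\mathrm{Poisson}(\rho\,\xi^\top\nu)$ number of edges. Let $Q_\theta$ be the law of this graph up to isomorphisms that preserve the classes and the time label of each edge.

For a tree $\mathsf C$ of units with $e$ edges, put
$$\alpha_\theta(\mathsf C)=\frac{(2n)^{e+1}\rho^e}{|\operatorname{Aut}\mathsf C|}\,\mathbb E_\theta[\kappa_{\mathsf C}e^{-w_{\mathsf C}}].$$
Here $\kappa_{\mathsf C}$ is the product of the inner products along the edges, and $w_{\mathsf C}$ sums $w$ over all rows and columns of $\mathsf C$.

**Proposition 8 (Poisson forest).** *Let $\lambda\le\lambda_0$. Let $\tilde Q_\theta$ be the law of a forest containing independent $\mathrm{Poisson}\{\alpha_\theta(\mathsf C)\}$ numbers of copies of the trees $\mathsf C$. Then $\mathrm{TV}(Q_\theta,\tilde Q_\theta)\le C\lambda$.*

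*Proof.* Let $\Xi$ and $\Upsilon$ be the sums of all row positions and of all column positions in the enlarged graph, with means $\bar\Xi$ and $\bar\Upsilon$. Put $N_0=2n(K+T-1)$ and $E_0=\rho\bar\Xi^\top\bar\Upsilon$. Note that $w(\xi)=\rho\,\xi^\top\bar\Upsilon$ and $w(\nu)=\rho\,\bar\Xi^\top\nu$.

Consider the branching process of units, in which a double unit has offspring through both of its columns. It also satisfies (5), so it is almost surely finite. Started from the class of $o$, it equals the rooted tree $(\mathsf C,o)$ with probability
$$(2n\rho)^e\,\mathbb E_\theta[\kappa_{\mathsf C}e^{-w_{\mathsf C}}]\big/|\operatorname{Aut}(\mathsf C,o)|.$$
The orbit of $o$ has size $|\operatorname{Aut}\mathsf C|/|\operatorname{Aut}(\mathsf C,o)|$. Hence, for integrable functions $\phi$ of a rooted tree,
$$\sum_{\mathsf C}\alpha_\theta(\mathsf C)\sum_{o\in\mathsf C}\phi(\mathsf C,o)=2n\sum_{\text{root classes}}\mathbb E\phi.\tag{8}$$
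Taking $\phi=1$ gives $\sum(e+1)\alpha_\theta=N_0$. Taking $\phi$ to be the root degree gives $\sum2e\,\alpha_\theta=2E_0$. Therefore $\sum\alpha_\theta=N_0-E_0$.

For a forest $\mathsf F$ with $N$ units and $e$ edges, it follows that
$$Q_\theta(\mathsf F)=\frac{e^{-N_0}(2n)^N\rho^e}{|\operatorname{Aut}\mathsf F|}\mathbb E_\theta[\kappa_{\mathsf F}e^{-\rho\Xi^\top\Upsilon}],\qquad \tilde Q_\theta(\mathsf F)=\frac{e^{-N_0}(2n)^N\rho^e}{|\operatorname{Aut}\mathsf F|}\mathbb E_\theta[\kappa_{\mathsf F}e^{E_0-w_{\mathsf F}}].$$
The second exponent exceeds the first by $R=\rho(\Xi-\bar\Xi)^\top(\Upsilon-\bar\Upsilon)$. So $\tilde Q_\theta(\mathsf F)$ is the expectation of $e^R$ on the event that the enlarged graph equals $\mathsf F$. Consequently
$$\mathrm{TV}(Q_\theta,\tilde Q_\theta)\le Q_\theta(\text{not a forest})+\mathbb E(1-e^R)_+.$$
The last term is at most $\mathbb E|R|\le C\rho\sqrt{nK}\sqrt{nT}=C\lambda$. The expected number of cycles of length $2l$, including double edges when $l=1$, is at most $(16\lambda^2)^l$. Summing over $l$ completes the proof. ∎

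**Proposition 9 (Lower bound).** *Let Assumption 3 hold, let $\lambda\le\lambda_0$, and let $n$ be large. Put $q=\max_{t=1,2}\mathbb E\langle g_t(z_o)\rangle^2$, where the branching tree has time $t$ at its root. Then*
$$\varepsilon^*(n)\ge c\min\{1,1/(\sqrt n\,q)\}.$$

*Proof.* From the enlarged graph, select $n$ units of each class in random order and delete the entries $i=j$. A class has fewer than $n$ units with probability at most $e^{-n/4}$. Poisson and Bernoulli laws with mean $p$ differ by at most $p^2$ in total variation. So this operation reproduces $P_\theta$ up to an error of $e^{-n/8}+\lambda^2$.

Proposition 8 and the Hellinger bound for independent Poisson variables then give
$$\mathrm{TV}(P_0,P_\theta)\le C\lambda+2e^{-n/8}+\sqrt\chi,\qquad\chi=\sum_{\mathsf C}\alpha_0(\mathsf C)\Big\{\frac{\alpha_\theta(\mathsf C)}{\alpha_0(\mathsf C)}-1\Big\}^2.$$

For a set $\mathcal D$ of double units, let $\phi_{\mathcal D}$ be the product of their factors $g_1g_2$. Then
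$$\alpha_\theta/\alpha_0-1=\sum_{\mathcal D\ne\varnothing}\theta^{|\mathcal D|}\langle\phi_{\mathcal D}\rangle,$$
where the bracket is the conditional expectation given $\mathsf C$ under $F_0$. By (8),
$$\chi=2n\,\mathbb E\sum_{\substack{\mathcal D,\mathcal D'\ne\varnothing\\ o\in\mathcal D\cup\mathcal D'}}\frac{\theta^{|\mathcal D|+|\mathcal D'|}}{|\mathcal D\cup\mathcal D'|}\langle\phi_{\mathcal D}\rangle\langle\phi_{\mathcal D'}\rangle,$$
for the process of units started at a double unit $o$.

Under $F_0$, this process can be generated in *pieces*. Each column of $o$ starts an independent branching tree. Each non-root vertex of a piece that is labelled by time 1 or 2 is paired with a column for the other time, which starts a new independent branching tree. The bracket factorises over the pieces.

Give each double unit an address, listing the side of $o$ and the vertices through which successive pieces are entered. Fix address sets $\mathcal D,\mathcal D'$. On each side of $o$, choose a piece that is started by a member of $\mathcal D\cup\mathcal D'$ and has no further member in it or below it. Such a piece exists: take a deepest member on that side, or $o$ itself if there is none.

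Condition on everything outside these two pieces and their descendants. This determines whether all the addresses are present. If they are, the two chosen pieces are independent branching trees. Each contributes a factor $\langle g_t\rangle$, with mean zero, or a factor $\langle g_t\rangle^2$, with mean at most $q$. All other factors are bounded by one.

The expectation of $\langle\phi_{\mathcal D}\rangle\langle\phi_{\mathcal D'}\rangle$ on the event that the addresses are present is thus at most $q^2$ times the probability of that event, in absolute value. If $N$ is the total number of units, (5) gives
$$\chi\le2nq^2\theta^2\,\mathbb E4^N\le Cn\theta^2q^2.$$
Take $\lambda_0$ small and $|\theta|=c\min\{1,1/(\sqrt nq)\}$, and apply (6). ∎

## B Proof of Theorem 1

*Upper bound.* The spectra are bounded, so $\varepsilon^*(n)\le C$. Take $\mathcal I,\mathcal J,\mathcal N$ of size $\lfloor n/3\rfloor$, and put $\eta=\eta^*(\lfloor n/3\rfloor)/2$. From $\mathbf A_{\mathcal I\mathcal I}$ and $\mathbf A_{\mathcal J\mathcal J}$ we obtain instruments of strength at least $\eta$, except with probability $0.02$. Apply Proposition 5 with a large constant $M$. If $M\varepsilon>c$, the trivial bound suffices.

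*Lower bound.* Choose an integer $C_1\ge2$ so large that Proposition 6 applies to $C_1n$ nodes whenever $\lambda>\lambda_0$. For such $\lambda$ we have $\eta^*(C_1n)\ge\gamma/3$, and (7) gives the claim.

Now let $\lambda\le\lambda_0$. By the symmetry between layers and times, we may assume that $\eta_0=u^\top\boldsymbol\Sigma_Xu$ for a unit vector $u$. Use this $u$ to define $g_t$. We claim that
$$q\le C\lambda\eta_0.\tag{9}$$

Let $\pi_k$ be the law of the labelled branching tree with root label $k$, and write $\hat z(\tau)=\langle z_o\rangle$. Let $\pi_\nu$ be the law of the labelled tree whose root has time $t$ and position $\nu$. Under $\pi_\nu$, the numbers of branches of each form $\tau$ are independent Poisson variables, with means $2n\rho\,\pi_k(\tau)\,\nu^\top\hat z(\tau)$.

Suppose $\Pi_u\nu=\Pi_u\nu'$. Assumption 4 gives $\nu'^\top\hat z\ge\gamma$, so
$$\chi^2(\pi_\nu\|\pi_{\nu'})=\exp\Big[2n\rho\sum_{k,\tau}\pi_k(\tau)\frac{\{(\nu-\nu')^\top\hat z(\tau)\}^2}{\nu'^\top\hat z(\tau)}\Big]-1\le C\lambda\,u^\top\boldsymbol\Sigma_Xu.$$

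Condition on $\Pi_u\nu$, and let $\bar\pi$ be the conditional average of $\pi_\nu$. Since $g_t$ is conditionally centred,
$$\mathbb E(g_t\mid\tau,\Pi_u\nu)=\mathbb E_\nu\big[g_t(\nu)\{\pi_\nu(\tau)/\bar\pi(\tau)-1\}\big].$$
Its mean square is at most $\mathbb E\chi^2(\pi_\nu\|\bar\pi)$. By convexity this is at most $\mathbb E\chi^2(\pi_\nu\|\pi_{\nu'})$, where $\nu'$ is a conditionally independent copy of $\nu$. Removing $\Pi_u\nu$ from the conditioning can only reduce the mean square. This proves (9).

Proposition 9 now gives $\varepsilon^*(n)\ge c\min\{1,1/(\sqrt n\lambda\eta_0)\}$. If $\eta_0<C/\sqrt n$, this is bounded below by a constant. Otherwise Proposition 7 applies. Padding its embeddings with zeros gives $\eta^*(C_1n)\ge\eta_0/(3C_1)$, which completes the proof. ∎

## C Proof of Theorem 2

*Part (a).* A *placement* of a rooted tree shape is a labelling with a layer at the root, together with an injective map into $\mathcal I$. If the shape has $e$ edges, give the placement the value
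$$\rho^{-e}\mu(\tau)\prod_{\text{edges}}\mathbf A_{x,y}.$$
For a row $x$, average this value over the placements rooted at $x$. Let $\tilde{\mathbf U}_x$ be the sum of these averages over the shapes with at most $r$ vertices.

The columns of $\tilde{\mathbf U}$ lie in $\mathcal S_X(\mathcal I)$. A placement uses distinct nodes, so under every coupling
$$\mathbb E\,\tilde{\mathbf U}^\top\mathbf X_{\mathcal I}/(mK)=\boldsymbol\Gamma_X^r.$$

If two placements of a shape share exactly $j$ entries of $\mathbf A$, the product of the norms of their values has mean at most $C\rho^{-j}$. We use this twice.

First take two independent uniform placements. If they share no node, their contributions are independent. They share a node with probability $O(1/n)$. Sharing $j\ge1$ entries forces at least $j+1$ vertices of the second placement onto rows or columns of the first, which has probability $O\{(nK)^{-j-1}\}$. Hence
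$$\mathbb E\big\|\tilde{\mathbf U}^\top\mathbf X_{\mathcal I}/(mK)-\boldsymbol\Gamma_X^r\big\|_F^2\le Cn^{-1}\bar\lambda^{-(r-1)}\to0.$$

Next take two independent uniform placements with the same root. Sharing $j$ entries constrains the $j$ lower endpoints of those edges, which has probability $O\{(nK)^{-j}\}$. Hence $\mathbb E\|\tilde{\mathbf U}_x\|^2\le C\bar\lambda^{-(r-1)}$.

By (1) and Markov's inequality, all four spaces in Definition 5 have strength at least $\eta=c\bar\lambda^{r-1}/M$, except with probability $1/M+o(1)$.

Condition on the positions and on these spaces, which have dimension at most $CK^L$. The matrix $\Pi_{\mathcal S_X(\mathcal I)}\mathbf A_{\mathcal I\mathcal R}\Pi_{\mathcal S_Y(\mathcal R)}$ has a mean of rank $d$, with $\sigma_d\ge c\lambda\eta$. Its noise has mean squared Frobenius norm at most $C\rho K^{2L}$. The squared noise-to-signal ratio therefore has mean at most
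$$\frac{CM^2K^{2L-1}}{n\bar\lambda^{2r-1}}.$$
This tends to zero, because eventually $n\bar\lambda^{2r-1}\ge n^{1/(2r)}\ge n^{1/(2L)}$.

Since the columns of $\mathbf U$ lie in $\mathcal S_X(\mathcal I)$, (2) gives $\eta(\mathbf U)\ge8\eta/9$ with conditional probability $1-o(1)$. The same holds for $\mathbf V$, and Proposition 5 gives the stated rate.

If $\lambda\ge\lambda_1$, Proposition 6 lets us take $\eta=\gamma/3$ in the last step.

*Part (b).* For $\lambda>\lambda_0$, use (7). Otherwise we may assume by symmetry that some unit vector $u$ is orthogonal to $\mu(\tau)$ for all layer-rooted trees with at most $r-1$ vertices.

Let $\tau$ have time $t$ at its root and $e\le r-1$ edges. Then $\mathbb E(\kappa_\tau\mid z_o)$ is the product of $z_o^\top\mu(\tau')$ over the branches $\tau'$ of $\tau$. It is therefore a function of $\Pi_uz_o$, and
$$\mathbb E[g_t(z_o)\kappa_\tau]=0.$$

Multiplying $\kappa_\tau$ by $w_\tau^l$ amounts to taking a linear combination of trees with $l$ extra leaves. Hence $\mathbb E[g_t\kappa_\tau w_\tau^l]=0$ for $l<r-e$. Expand $e^{-w_\tau}$ in the numerator of (4). Since $\kappa_\tau\ge0$ and $0\le w_\tau\le C\lambda$, we obtain $|\langle g_t\rangle|\le C\lambda^{r-e}$. By (5),
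$$q\le C\sum_{e<r}\lambda^e\lambda^{2(r-e)}+C\lambda^r\le C\lambda^r.$$

If the index is infinite, one vector $u$ works for trees of all sizes. Every term of the expansion then vanishes, so $q=0$. Proposition 9 gives both claims.

For $r=1$, any $u$ is allowed. Take $\theta<0$, and choose $u$ so that $\mathbf G^{1/2}u$ is a leading eigenvector of $\mathbf G^{1/2}\mathbf S_Y^{1,2}\mathbf G^{1/2}$ under $F_0$. The largest eigenvalue then increases by at least $c|\theta|$, which proves the remark after the theorem. ∎

## D Proof of Theorem 3

In this appendix, constants may also depend on the marginals, on $\delta$, on the bounds for $\lambda$, and on $\liminf\omega_n$.

*Part (a).* The weak embeddings are only known to work under $F_0$, with positive probability, in one direction at a time. We turn them into instruments that work under every coupling. Let $\mathcal O$ be the first $n$ nodes. From the remaining nodes take five disjoint sets $\mathcal R_0,\mathcal R,\mathcal I,\mathcal J,\mathcal N$ of size $m=\lfloor\delta n/5\rfloor$.

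*Step 1: independent directions.* Suppose $\omega_n\ge\omega>0$. We construct maps $f_l$ and vectors $a_l$ for $l=1,\dots,d$. Choose a unit vector $u$ orthogonal to $a_1,\dots,a_{l-1}$. For some $f_l$, the vector $\mathbf Y^\top f_l(\mathbf A^+)/(nT)$ lies in
$$\{a:\|a\|\le B,\ |u^\top a|\ge\omega/2\}$$
with probability at least $\omega/(2B)$. Cover this set by balls of radius $\epsilon$ centred in it. For one of the centres $a_l$, the event
$$E_l=\{\|\mathbf Y^\top f_l(\mathbf A^+)/(nT)-a_l\|\le\epsilon\}$$
has $F_0$-probability at least $p_0(\epsilon)>0$.

By construction $|\det(a_1,\dots,a_d)|\ge(\omega/2)^d$. So this matrix has $\sigma_d\ge s_0$ for a constant $s_0$ that does not depend on $\epsilon$. Fix $\epsilon=s_0/(4d)$.

*Step 2: every coupling is close to $E_l$.* This is a blowing-up argument (cf. Marton, 1986). Define the distance between two configurations $(\mathbf X,\mathbf Y,\mathbf A)$ as the sum of the Euclidean distances between corresponding positions, plus the number of differing adjacency entries. Let $\Phi_l$ be the distance to $E_l$.

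Under $F_0$, generate the edges from independent uniform variables. Resampling one position changes $\Phi_l$ by at most $2B$ plus the old and new degrees. Resampling one uniform variable changes it by at most one, with probability at most $2\rho$. The Efron–Stein inequality gives $\operatorname{Var}\Phi_l\le Cn$. Since $\mathbb P(\Phi_l=0)\ge p_0$, it follows that $\mathbb E\Phi_l\le C\sqrt n$.

Under a general coupling $F$, shuffle the network on $\mathcal O$ by an independent uniform permutation in each of its $K+T$ blocks of rows or columns. We can realise these permutations as follows. Draw an independent sample of positions from $F_0$. In each block, match the two samples so as to minimise the total distance, breaking ties uniformly. Given the $F$-sample, these matchings are independent and uniform, by exchangeability and the independence of the blocks under $F_0$.

Matching within cubes of side $h$ shows that the expected cost is at most $C(nh+\sqrt{nh^{-d}})$. With $h=n^{-1/(d+2)}$, this is $Cn^{1-1/(d+2)}$.

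Generate both graphs from the same uniform variables. The expected number of differing entries has at most the same order, since the entries $i=j$ contribute only $O(1)$. Hence, with probability $1-o(1)$, the shuffled configuration is within $s_n=n/\log^2n$ of each $E_l$.

*Step 3: a short list.* List all matrices $\mathbf W=[f_1(\mathbf B_1),\dots,f_d(\mathbf B_d)]$, where each binary matrix $\mathbf B_l$ differs from the shuffled adjacency matrix in at most $s_n$ entries. Then undo the shuffle of the rows of $\mathbf W$. The list has size at most $(n^2KT+1)^{ds_n}=e^{o(n)}$. By Step 2, with probability $1-o(1)$ it contains a matrix with
$$\sigma_d(\mathbf W^\top\mathbf Y_{\mathcal O})\ge s_0nT/2.$$

*Step 4: validation.* For each listed $\mathbf W$, compute
$$\hat{\mathbf Q}(\mathbf W)=\frac1{mK}\sum_{x\in\mathcal R_0\times[K]}\ \sum_{y\ne y'}\mathbf A_{x,y}\mathbf A_{x,y'}\mathbf W_y\mathbf W_{y'}^\top.$$
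Given the list and the positions in $\mathcal O$, its mean is
$$\rho^2\,\mathbf W^\top\mathbf Y_{\mathcal O}\boldsymbol\Delta_X\mathbf Y_{\mathcal O}^\top\mathbf W+O(1/n).$$

The nodes $i\in\mathcal R_0$ contribute independent terms of norm at most $dD_i^2$. Here $D_i$, the number of edges from $i$ to $\mathcal O$, has bounded moments.

Split each term according to whether $D_i\le M$. The truncated averages concentrate uniformly over the list, by Hoeffding's inequality and a union bound. The remainders are all bounded by $dm^{-1}\sum_iD_i^2\,1\{D_i>M\}$, whose mean is at most $C/M$. So $\hat{\mathbf Q}$ is within $o_{\mathbb P}(1)$ of its mean, uniformly over the list.

Choose $\mathbf W$ to maximise the least eigenvalue of $\hat{\mathbf Q}(\mathbf W)$. With probability $1-o(1)$, we then have $\sigma_d(\mathbf W^\top\mathbf Y_{\mathcal O})\ge cn$. The entries of $\mathbf W$ are bounded, so its strength is at least a constant.

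*Step 5: transfer.* Consider the left embedding $\mathbf A_{\mathcal I\mathcal O}\mathbf W$. By (3), with rows and columns exchanged, its column space contains a matrix $\tilde{\mathbf U}$ whose rows are unbiased for the $\xi_i^k$. These rows have bounded second moments and are conditionally independent across nodes. Thus
$$\tilde{\mathbf U}^\top\mathbf X_{\mathcal I}/(mK)=\boldsymbol\Delta_X+o_{\mathbb P}(1),\qquad\|\tilde{\mathbf U}\|_F^2=O_{\mathbb P}(n).$$
By (1), an orthonormal basis $\mathbf U$ of this space has $1/\eta(\mathbf U)=O_{\mathbb P}(1)$.

Construct a left embedding $\mathbf U'$ of $\mathcal R$ in the same way, and let $\mathbf V$ be an orthonormal basis for the columns of $\mathbf A_{\mathcal R\mathcal J}^\top\mathbf U'$. The same argument gives $1/\eta(\mathbf V)=O_{\mathbb P}(1)$. These instruments satisfy the requirements of Definition 4, and Proposition 5 proves (a).

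*Part (b).* Pass to a subsequence along which $\omega_n\to0$ and the minimising directions converge to some $u$. Then $u^\top\mathbf Y^\top f(\mathbf A^+)/n\to0$ in mean under $F_0$, uniformly over $f$. The same follows for randomised $f$. Taking $f$ to be the indicator of time 1 shows that $u^\top\mathbb E\nu^1=0$.

Put $g=u^\top\nu^1$ and $a=\mathbb E[g\nu^1]=\operatorname{Cov}(\nu^1)u$. The rank condition shows that $a\neq0$, and that some centred affine function $h$ of $\nu^2$ has $\mathbb E[h\nu^2]=a$.

Fix $M$, let $\theta=M/\sqrt n$, and define the coupling $dF_\theta=(1+\theta gh)\,dF_0$. The sums of the entries of $\psi_Y^{1,2}$ under $F_\theta$ and $F_0$ differ by $2\theta\,a^\top\mathbf Ga$. Since $M$ is arbitrary, it suffices to show that the two laws of $\mathbf A^+$ have vanishing $\chi^2$ divergence.

Let $\Lambda=\prod_j(1+\theta g_jh_j)$. Under $F_0$, draw a second set of positions from the posterior given $\mathbf A^+$, and mark it with primes. The likelihood ratio of $\mathbf A^+$ is $\mathbb E(\Lambda\mid\mathbf A^+)$, so
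$$1+\chi^2=\mathbb E\Lambda\Lambda'.$$
The posterior sample is a randomised function of $\mathbf A^+$. Hence $n^{-1}\sum_jg_jg_j'\to0$ in probability.

Under $F_0$, the joint law of the two samples is unchanged when the same permutation is applied to the time-2 positions of both. We may therefore replace $(h_j,h_j')$ by $(h_{\pi(j)},h'_{\pi(j)})$, for an independent uniform permutation $\pi$. Put
$$\zeta=n^{-1/2}\sum_jg_jh_{\pi(j)},\qquad\zeta'=n^{-1/2}\sum_jg_j'h'_{\pi(j)}.$$
Given the two samples, $\zeta$ and $\zeta'$ have means $o_{\mathbb P}(1)$, and variances tending to $s^2=\mathbb Eg^2\,\mathbb Eh^2>0$. With bars denoting averages over nodes, their covariance is
$$\frac n{n-1}\big(\overline{gg'}-\bar g\,\bar g'\big)\big(\overline{hh'}-\bar h\,\bar h'\big)=o_{\mathbb P}(1).$$

The combinatorial central limit theorem (Hoeffding, 1951) shows that $\sum_jb_{j,\pi(j)}$ is asymptotically normal for uniformly bounded arrays $b$, when its variance has order $n$. Applying it to linear combinations, we find that $(\zeta,\zeta')$ converges to a pair of independent $N(0,s^2)$ variables.

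Finally, $\log\Lambda=M\zeta-M^2s^2/2+o_{\mathbb P}(1)$, and similarly for $\Lambda'$. Also,
$$\mathbb E(\Lambda\Lambda')^2\le\mathbb E\Lambda^4\le(1+C\theta^2)^n,$$
which is bounded. Uniform integrability gives $\mathbb E\Lambda\Lambda'\to1$, proving (b).

*Equality of the thresholds.* By (b), root-$n$ estimation at $\lambda$ implies weak embedding at $\lambda$. Conversely, suppose weak embedding is possible at $\lambda$, and consider $N$ nodes at $\lambda'>\lambda$. Put $n=\lceil N\lambda/\lambda'\rceil$. Thin the edges independently so that $\rho=\lambda/(n\sqrt{KT})$, and apply (a) with $1+\delta<\lambda'/\lambda$. ∎

## E Proof of Proposition 4

1. For a labelled path, $\mu(\tau)$ is the product of the second moment matrices of its successive labels, applied to the mean for its last label. Sum $\mu(\tau)\mu(\tau)^\top$ over the paths with at most $l$ vertices and a given kind of root. The determinant of this sum is a polynomial in the first two moments, and it suffices to show that it is not identically zero.

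   Index a basis $e_\beta$ of $\mathbb R^d$ by the first $d$ nonempty words $\beta$ over $[J]$, in order of length. Set $e_\beta=0$ for all later words. For each layer or time $k\le J$, evaluate the polynomial at the mean $e_k$ and the symmetric matrix $\sum_\beta(e_{k\beta}e_\beta^\top+e_\beta e_{k\beta}^\top)$. Use zero for the other labels. By induction on $l$, the paths with at most $l$ vertices span exactly the vectors $e_\beta$ with $|\beta|\le l$. These span $\mathbb R^d$ by hypothesis.

2. There are at most $\{4\max(K,T)\}^r$ layer-rooted labelled trees with at most $r$ vertices. At least $d$ are needed to span $\mathbb R^d$.

3. Let every marginal be the law of $(x,\epsilon\{p(x)+y\})$. Here $x$ and $y$ are independent and uniform on $[1/2,3/4]$ and $[-1,1]$, and $\epsilon$ is small. Let $p$ be the orthogonal polynomial of degree $r-1\ge1$ for the law of $x$. The density is bounded, and Assumptions 1, 3 and 4 hold.

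   Consider a tree with at most $r-1$ vertices. By induction, the vectors $\mu$ of its branches lie on the first coordinate axis. So $\mathbb E(\kappa_\tau\mid z_o)$ is a multiple of $x^j$ with $j\le r-2$, and $\mu(\tau)$ also lies on that axis. The star with $r-1$ leaves has a nonzero second coordinate. The index is therefore $r$. Taking $p=0$ gives an infinite index. ∎
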